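\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\PFA}{P_{\mathrm{FA}}}
\newcommand{\PMD}{P_{\mathrm{MD}}}

\begin{document}
\title{Optimal Error Exponents of Band-Limited Optical Receivers\\ at High Photon Flux}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An avalanche photo-diode receiver is subject to shot noise, random gain and thermal noise, and its likelihood ratio test has no known closed form. Its error exponents have therefore been optimized within restricted classes of detectors, such as correlators. We determine the best trade-off between the false-alarm and missed-detection exponents over \emph{all} detectors, for a receiver of bandwidth $W$ and slowly varying light intensities, up to an error $o(W)$ as the number of photo-electrons per Nyquist interval grows. The optimal exponents are those of Merhav's correlator, plus an explicit correction of order $W$. They are attained by adding to the correlator a weighted sum of clipped sub-band energies. With dark current and bounded contrast, the result is uniform in the thermal noise level, however small. Without dark current, it holds when the thermal noise is at least a fixed fraction of the shot noise. In both cases, and at any flux, no detector improves on the best correlator by more than a constant number of nats per degree of freedom. The converse rests on a random warping of the arrival times, which lets the shot noise smooth its own distribution. As an application, we bound the error tails of every time delay estimator in the presence of dark current.
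\end{abstract}

\section{Introduction and Background}

Receivers for light detection and ranging (LIDAR), and for optical communication, commonly use an avalanche photo-diode (APD) followed by an amplifier. The photo-electrons arrive at random times, each one is multiplied by a random gain, and the amplifier adds thermal noise. The best detector is, of course, the likelihood ratio test (LRT). In practice it is replaced by something simpler, usually a correlator. Two questions then arise. How much is lost by this replacement, and what must be added to the correlator in order to recover the loss?

To see why these questions are difficult, consider the model informally. The received signal is
\begin{equation}\label{model}
y(t)=\sum_k g_kh(t-t_k)+n(t),\qquad 0\le t<T,
\end{equation}
where $\{t_k\}$ is a Poisson process whose rate depends on the hypothesis, $\{g_k\}$ are the gains, $h$ is the response to one electron, and $n$ is white Gaussian noise of spectral density $\sigma^2=N_0/2$. Relative to noise alone, the likelihood of $y$ is
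$$
\bE\exp\Big\{\frac1{\sigma^2}\int y(t)\sum_kg_kh(t-t_k)\,\dd t-\frac1{2\sigma^2}\int\Big[\sum_kg_kh(t-t_k)\Big]^2\dd t\Big\},
$$
the expectation being over the arrivals and the gains. The square couples all pulses that overlap. At high flux there are many of them, and when $\sigma$ is small the coupling is strong.

Kailath's estimator--correlator formula \cite{Kailath} converts this expectation into a nonlinear filtering problem, which is no easier. Foschini, Gitlin and Salz \cite{FGS} rewrote it with an auxiliary Gaussian process, and derived approximations for extreme signal-to-noise ratios. Kadota \cite{Kadota}, and Hero \cite{Hero} for estimation, dropped the cross terms between distinct pulses, which is appropriate when overlaps are rare. The optical matched filter (see, e.g., \cite{GP}) uses only second moments, and these do not determine error exponents.

The starting point of the present work is the paper of Merhav \cite{Merhav20}. He found the correlator with the best trade-off between the false-alarm (FA) and missed-detection (MD) exponents when there is no dark current, and outlined the case of positive dark current. Merhav \cite{Merhav22}, and Marciano and Merhav \cite{MM}, went on to optimize correlators, and detectors that combine correlation with energy, in a related discrete-time model. Each of these works finds the best member of a prescribed class. They leave open how well a detector outside the class can perform.

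In this paper, we answer this question for receivers of bandwidth $W$. Some limit on the bandwidth is needed for the question to be meaningful, since with literally impulsive pulses every photo-electron can be read off as a jump of the integrated current. We let $T\to\infty$, with rates that vary on the time scale of $T$. We assume either that there is dark current and the contrast is bounded, or that there is none and the thermal noise is at least a fixed fraction of the shot noise. Let $(E_0,E_1)$ be the FA and MD exponents of the best correlator at some operating point. We show that, as the flux per unit bandwidth grows, the pair
$$
(E_0+\Delta_0,\;E_1+\Delta_1)
$$
lies within $o(W)$ of the optimal trade-off curve. Here $\Delta_0$ and $\Delta_1$ are explicit divergence rates between Gaussian spectra, and they are at most of order $W$. The error is thus a vanishing fraction of a nat per degree of freedom, while the exponents themselves grow linearly when the flux and the noise level are scaled up together. The optimum is attained by the correlator together with a clipped energy detector. It also follows that at high flux no processing of the output can remove the penalty due to the random gain (Example 2).

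The formula for $\Delta_i$ can be guessed from the saddlepoint approximation \cite{Daniels}, and the main work lies in proving the converse. High-dimensional saddlepoint theorems \cite{TR}, \cite{Katsevich} require the dimension $d$ to grow more slowly than the number $n$ of summands; the error in \cite{Katsevich} is of order $d^2/n$. Here both $d$ and $n$ are proportional to $T$. Moreover, the thermal noise may be too weak to provide any smoothing, and a detector might then exploit fine structure of the shot noise that no central limit theorem (CLT) can see. We exclude this possibility by moving the arrival times along a small, random, band-limited warp. The warp changes the law of the arrivals very little, and yet it acts on the output as a continuous dither. Perturbing jump times is a familiar way of proving that a Poisson functional has a density (see Carlen and Pardoux \cite{CP}). What we need is a version whose cost per degree of freedom is arbitrarily small. The surrounding change-of-measure argument is classical \cite{SGB}.

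The rest of the paper is organized as follows. Section 2 specifies the model. Section 3 states and proves the results on detection. Section 4 applies the converse to time delay estimation.

\section{The Signal Model}

We use the model (\ref{model}), with charge measured in units of the electron charge. To avoid edge effects, $[0,T)$ is regarded as a circle.

Under hypothesis $\calH_i$, $i=0,1$, whose law is denoted by $P_i$, the arrivals form a Poisson process of rate $\lambda_i(t/T)$. The \emph{profiles} $\lambda_i(x)$ are non-negative Lipschitz functions of period 1. The gains are positive and i.i.d. Their moment generating function, $G(a)=\bE e^{ag}$, is assumed finite for $a<\zeta$, where $0<\zeta\le\infty$, with $G'(a)\to\infty$ as $a\uparrow\zeta$. This includes the geometric gains of \cite{Merhav20}, exponential gains, and all bounded gains, in particular the PIN diode, $g\equiv1$. The noise has spectral density $\sigma^2>0$. The arrivals, gains and noise are independent.

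The pulse is band-limited:
$$
h(t)=\frac1T\sum_{|j|\le WT}H(j/T)\,e^{2\pi\mathrm{i}jt/T}.
$$
Here $H$ is even and continuous on $[-W,W]$, with $0\le H\le1$ and $H(0)=1$. We call $f\mapsto H(Wf)$ the \emph{pulse shape}. A phase response can be undone by an all-pass filter, which leaves white noise white. The model therefore covers any non-negative current pulse followed by an ideal anti-aliasing filter.

Let $V$ be the space of real trigonometric polynomials on the circle with frequencies in $[-W,W]$, and let $\Pi$ be the orthogonal projection onto $V$. We also write $H$ for the filter with frequency response $H(f)$. The part of $y$ outside the band is independent noise, so we discard it and write $y$ for $\Pi y$. A \emph{detector} is any decision rule based on $y$, possibly randomized.

Fix $B\ge1$. We consider two cases, and in each we define a scale $M$ for the total noise level.

\medskip\noindent
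{\bf Case A (positive dark current).} For some $\mu>0$, both profiles take values in $[\mu,B\mu]$. The thermal noise level is arbitrary, and $M=\mu+\sigma^2$.

\medskip\noindent
{\bf Case B (no dark current).} Here $\lambda_0\equiv0$ and $0\le\lambda_1\le B\sigma^2$, and $M=\sigma^2$.

\medskip\noindent
In both cases $\lambda_i\le BM$, so $M/W$ is large whenever there are many photo-electrons per Nyquist interval. Throughout, $c$ and $C$ denote positive constants that depend only on $B$ and on the gain distribution. They may change from line to line.

\section{Signal Detection}

\subsection{The Optimal Error Exponents}

The trade-off is parametrized by $s\in(0,1)$. Put $s_0=s$ and $s_1=-(1-s)$. For each $x$, let
$$
\psi_i(a)=\lambda_i(x)[G(a)-1]+\sigma^2a^2/2,
$$
where the first term is absent if $\lambda_i(x)=0$. Let $w=w(x)$ solve $\psi_0'(s_0w)=\psi_1'(s_1w)$, that is,
\begin{equation}\label{saddle}
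\lambda_0G'(sw)+\sigma^2w=\lambda_1G'(-(1-s)w).
\end{equation}
The difference of the two sides increases from $-\infty$ to $\infty$, with slope at least $\sigma^2$, so there is a unique solution. Define
\begin{equation}\label{first}
a_i=s_iw,\qquad m=\psi_0'(a_0)=\psi_1'(a_1),\qquad E_i=\int_0^1[a_im-\psi_i(a_i)]\,\dd x .
\end{equation}

\begin{proposition}
In Cases A and B, comparing $\int_0^Tw(t/T)y(t)\dd t$ with the threshold $T\int_0^1wm\,\dd x$ yields FA and MD exponents of at least $E_0$ and $E_1$. No correlator exceeds both.
\end{proposition}

This is essentially the optimization carried out in \cite{Merhav20}, with the dark current included. To describe what lies beyond it, let $u_i(x)=\lambda_i(x)G''(a_i(x))$, with $u_i=0$ where $\lambda_i=0$, and define the spectra
\begin{equation}\label{spectra}
S_i(x,f)=u_i(x)H^2(f)+\sigma^2,\qquad \frac1S=\frac{1-s}{S_0}+\frac s{S_1}.
\end{equation}
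With $\phi(z)=\frac12(z-1-\ln z)$, put
\begin{equation}\label{second}
\Delta_i=\int_0^1\int_{-W}^W\phi\left(\frac{S(x,f)}{S_i(x,f)}\right)\dd f\,\dd x .
\end{equation}
We will see that $0\le\Delta_i\le CW$. The detector that attains these corrections thresholds the statistic
\begin{equation}\label{stat}
\Gamma=\int_0^Tw(t/T)y(t)\,\dd t+\frac12\sum_j\left[\frac1{S_0(x_j,f_j)}-\frac1{S_1(x_j,f_j)}\right]\min\{z_j^2,AM\}.
\end{equation}
Here $z_j$ is the output, at time $Tx_j$, of a narrow band-pass filter centered at frequency $f_j$, and $A$ is a clipping level. The filters are specified in Subsection 3.4.

\begin{theorem}
Fix $B$, the gain distribution, the pulse shape and $\epsilon>0$. There is a number $M_0$ such that in Cases A and B, whenever $M\ge M_0W$, the following statements hold for every $s\in(0,1)$ and all sufficiently large $T$.

\smallskip\noindent
(a) Every detector satisfies
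$$
\PFA\ge e^{-T(E_0+\Delta_0+\epsilon W)}\qquad\text{or}\qquad\PMD\ge e^{-T(E_1+\Delta_1+\epsilon W)}.
$$
(b) A detector of the form (\ref{stat}) satisfies
$$
\PFA\le e^{-T(E_0+\Delta_0-\epsilon W)}\qquad\text{and}\qquad\PMD\le e^{-T(E_1+\Delta_1-\epsilon W)}.
$$
For part (a), $M_0$ does not depend on the pulse shape.
\end{theorem}

The pair $(E_0+\Delta_0,E_1+\Delta_1)$ is continuous in $s$. Its first component vanishes as $s\to0$, and its second as $s\to1$. The theorem thus describes the entire trade-off curve of the LRT. Note that $M_0$ does not depend on $\sigma$, so in Case A we may let $\sigma\to0$ after $T\to\infty$. Note also that $\Delta_0$ and $\Delta_1$ are both positive unless $u_0\equiv u_1$.

A weaker conclusion holds at any flux.

\begin{corollary}
In Cases A and B, for all $M$, $W$ and $s$, every pulse shape, and all sufficiently large $T$, every detector satisfies $\PFA\ge e^{-T(E_0+CW)}$ or $\PMD\ge e^{-T(E_1+CW)}$.
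\end{corollary}

\noindent{\it Example 1.} In Case B, put $v=(1-s)w$. Then (\ref{saddle}) reads $v/G'(-v)=(1-s)\lambda_1/\sigma^2$. The left side is $ve^v$ for the PIN diode, and it is the function $b_\zeta[v]$ of \cite{Merhav20} for geometric gains. So $w$ is the waveform derived there, and by Corollary 1 it is within $CW$ of the optimum over all detectors. Since $S_1\ge S_0=\sigma^2$, the energy enters (\ref{stat}) with a non-negative weight. $\Box$

\medskip
\noindent{\it Example 2.} Take constant rates $\lambda_1>\lambda_0>0$, a pulse with $H>0$ inside the band, and $\sigma\to0$. Let the gains be exponential, $G(a)=1/(1-a)$, which is the normalized limit of geometric gains with a large mean. Equation (\ref{saddle}) gives $1-a_i=\sqrt{\lambda_i/m}$, where $\sqrt m=(1-s)\sqrt{\lambda_0}+s\sqrt{\lambda_1}$. Hence $u_i=2m^{3/2}/\sqrt{\lambda_i}$, and
$$
E_i=\big(\sqrt m-\sqrt{\lambda_i}\big)^2,\qquad \Delta_i=2W\phi\big(\sqrt{\lambda_i/m}\big).
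$$
Let $\lambda_0/W\to\infty$ with $\lambda_1/\lambda_0$ fixed. The two exponents $E_i+\Delta_i$ are equal at $s=\frac12+O(W/\lambda_0)$, and so the exponent of the smallest possible $\PFA+\PMD$ is
$$
\frac14\big(\sqrt{\lambda_1}-\sqrt{\lambda_0}\big)^2+W\ln\frac{\sqrt{\lambda_0}+\sqrt{\lambda_1}}{2(\lambda_0\lambda_1)^{1/4}}+o(W).
$$
By the Bhattacharyya bound, an ideal photon counter attains at least twice the first term. No detector can recover this factor. Furthermore, $S_1<S_0$ here, so the energy enters with a \emph{negative} weight. A Gaussian approximation of the noise would prescribe the opposite sign, because the variance is larger under $\calH_1$. The explanation is that a false alarm is typically caused by fewer and larger avalanches than a missed detection with the same total charge. $\Box$

\subsection{Exponential Tilting and the Best Correlator}

In the rest of Section 3, the unit of time is chosen so that $W=1$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ with everything else fixed. A function of $x$ that is used as a function of $t$ is evaluated at $x=t/T$. When the circle is cut into intervals of a given length, that length is adjusted by a factor $1+O(1/T)$ so as to divide $T$.

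We first bound the tilts $a_i$. In Case A, suppose that $\lambda_1(x)\ge\lambda_0(x)$; the other order is symmetric. Then $a_1\le0\le a_0$, and (\ref{saddle}) gives $G'(a_0)\le BG'(a_1)$. Both $G'(a_i)$ therefore lie in $[G'(0)/B,\,BG'(0)]$. Since $G'$ increases from $0$ to $\infty$, both $a_i$ lie in a fixed compact subset of $(-\infty,\zeta)$. In Case B, $0\le w\le BG'(0)$, and $G$ is evaluated only at $a_1\le0$. It follows that $w$, $m$ and $u_i$ are Lipschitz. It also follows that $c\mu\le u_i\le C\mu$ in Case A, and that $u_i\le C\sigma^2$ in Case B. Consequently,
\begin{equation}\label{comp}
c\le\rho_i:=\frac{u_i+\sigma^2}{M}\le C,\qquad c\le\frac{S}{S_i}\le C,\qquad \Delta_i\le C.
\end{equation}

Let $J(t)=\sum_{t_k\le t}g_k+\sigma\beta(t)$ be the integrated current before filtering, where $\beta$ is a standard Brownian motion. With an independent Brownian motion $\tilde\beta$, we may realize the observation as
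$$
y=H\Pi\,\dd J+\sigma\sqrt{1-H^2}\,\Pi\,\dd\tilde\beta .
$$
Define $Q_i$ by $\dd Q_i/\dd P_i=\exp\{\int a_i\dd J-\int\psi_i(a_i)\dd t\}$. Under $Q_i$, the pairs $(t_k,g_k)$ are Poisson with intensity $\lambda_ie^{a_ig}\dd t\,\Pr(\dd g)$, and $\sigma\beta$ has drift $\sigma^2a_i$. The mean of $\dd J$ is then $m\,\dd t$ under \emph{both} $Q_0$ and $Q_1$. Put
$$
Z(t)=\frac{J(t)-\int_0^tm}{\sqrt M},\qquad X=\Pi\,\dd Z,\qquad N=\frac{\sigma}{\sqrt M}\sqrt{1-H^2}\,\Pi\,\dd\tilde\beta .
$$
Observing $y$ is equivalent to observing $U=(y-H\Pi m)/\sqrt M=HX+N$, and
\begin{equation}\label{tilt}
\frac{\dd P_i}{\dd Q_i}=\exp\Big\{-TE_i-\sqrt M\int a_i\,\dd Z\Big\}.
\end{equation}

Under $Q_i$, the process $Z$ is centered, has independent increments, and has variance $\rho_i$ per unit time. Let $\xi_i$ be the continuous Gaussian process with these same properties. We record three facts. First, since $\psi_i''\le CM$ near $a_i$,
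\begin{equation}\label{mgf}
\ln\bE_{Q_i}\exp\int v\,\dd Z=\int\Big[\psi_i\Big(a_i+\frac v{\sqrt M}\Big)-\psi_i(a_i)-\frac{mv}{\sqrt M}\Big]\dd t\le C\int v^2\dd t
\end{equation}
whenever $\|v\|_\infty\le c\sqrt M$. Second, by (\ref{mgf}) and Doob's inequality, for fixed $\tau$ and large $M$,
\begin{equation}\label{osc}
Q_i\Big\{\sup_{0\le t'\le\tau}|Z(t+t')-Z(t)|>\tau^{1/4}\Big\}\le2e^{-c\tau^{-1/2}},
\end{equation}
and the same holds for $\xi_i$. Third, consider the increments of $Z$ and $\xi_i$ over an interval of fixed length $\tau$. Their common variance is at least $c\tau$, and their log-characteristic functions at $\theta$ differ by at most $C|\theta|^3\tau/\sqrt M$. Their distribution functions therefore approach each other as $M\to\infty$, uniformly in all the other parameters. We refer to this fact as the CLT.

\begin{proof}[Proof of Proposition 1]
Let $\varrho=\langle w,y\rangle-\int w\,\dd J$. Then
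$$
\varrho=\sqrt M\int(H\Pi w-w)\,\dd Z+\int(H\Pi w-w)m\,\dd t+\sqrt M\langle w,N\rangle .
$$
A periodic Lipschitz function has an absolutely convergent Fourier series, and $H(j/T)\to1$ for each $j$. Hence $\|H\Pi w-w\|_\infty\to0$ and $\mathrm{Var}\langle w,N\rangle=o(T)$. By (\ref{mgf}),
\begin{equation}\label{negl}
\bE_{Q_i}e^{\theta|\varrho|}=e^{o(T)}\qquad\text{for every }\theta>0.
\end{equation}
The Chernoff bound with parameter $s_i$, together with (\ref{tilt}), bounds the error probability under $\calH_i$ by $e^{-TE_i}\bE_{Q_i}e^{s_i\varrho}=e^{-TE_i+o(T)}$.

Conversely, any correlation $\langle v,y\rangle$, $0\ne v\in V$, has the same mean under $Q_0$ and $Q_1$. Its variance is at least $\sigma^2\|v\|_2^2$. Its fourth cumulant is at most $CM\|Hv\|_\infty^2\|v\|_2^2\le CM\|v\|_2^4$, because $Hv$ is band-limited. Its kurtosis is thus bounded as $T\to\infty$, and so it falls strictly on either side of its mean with probability bounded away from zero. Whatever the threshold, for some $i$ the error event of $\calH_i$ has $Q_i$-probability bounded away from zero. Since $\int a_i\dd Z$ has variance $O(T)$, (\ref{tilt}) shows that its $P_i$-probability is at least $e^{-TE_i-o(T)}$.
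\end{proof}

\subsection{The Converse Part}

Our aim is to show that every event for $X$, however irregular, is almost as likely as it is for a slightly dithered version of the Gaussian vector $\Pi\,\dd\xi_i$. Fix a small $r>0$ and put $\tau=r^8$. It is understood that $M$ is sufficiently large, depending only on $r$, $B$ and the gain distribution, and that $T$ is then sufficiently large. Cut $[0,T]$ into $n=T/\tau$ \emph{cells}, $I_j=((j-1)\tau,j\tau]$.

If $\sigma^2\ge M/2$, the dither will be supplied by the thermal noise. Otherwise we are in Case A with $\mu>M/2$, and it will be supplied by some of the photo-electrons. Choose $g_+$ with $\Pr\{g\le g_+\}>0$. Under $Q_i$, we can then split off an independent Poisson process of intensity $cM\,1\{g\le g_+\}\dd t\Pr(\dd g)$, which we call the \emph{reserve}. Its charge measure, $R=\sum g_k\delta_{t_k}$, has mean $\bar R\,\dd t$, where $\bar R$ is a constant between $cM$ and $CM$.

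A realization $\omega$ consists of $\beta$, the reserve (if there is one), and the other photo-electrons. Call the cell $I_j$ \emph{good} if $|Z(t)-Z((j-1)\tau)|\le\tau^{1/4}$ on $I_j$ and, when there is a reserve, $|R(I_j)-\bar R\tau|\le\bar R\tau^2$. Call $\omega$ good if all the cells are good. Finally, let $\calC$ be the set of continuous paths $\xi$ with $\xi(0)=0$ and $|\xi(t)-\xi((j-1)\tau)|\le\tau^{1/3}$ on every $I_j$.

The first lemma compares $Z$ with $\xi_i$ at a coarse resolution.

\begin{lemma}
Let $f(\omega)$ and $\tilde f(\xi)$ be non-negative measurable functions. Suppose that $f(\omega)\ge\tilde f(\xi)$ whenever $\omega$ is good, $\xi\in\calC$ and $\|Z-\xi\|_\infty\le3r^2$. Then
$$
\bE_{Q_i}f\ge e^{-CrT}\,\bE[\tilde f(\xi_i);\,\xi_i\in\calC].
$$
\end{lemma}

\begin{proof}
Let $Z_j$ be the increment of $Z$ over $I_j$, and let $p_j$ be the density of the corresponding increment of $\xi_i$. For $|z|\le\tau^{1/3}$ and $|z'-z|\le2\tau^2$,
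$$
p_j(z)\ge e^{-C\tau^{-1/3}},\qquad p_j(z')\ge e^{-C\tau^{4/3}}p_j(z).
$$
By (\ref{osc}) and Chebyshev's inequality, a cell fails to be good with probability at most $2e^{-c\tau^{-1/2}}+C/(M\tau^3)$. For small $\tau$ and large $M$, both this probability and the error in the CLT are smaller than $\tau^{10/3}p_j(z)$. Therefore, for $|z|\le\tau^{1/3}$ and $|\eta|\le\tau^2$,
\begin{equation}\label{cell}
Q_i\{I_j\text{ is good},\ |Z_j+\eta-z|\le\tau^2\}\ge2\tau^2p_j(z)\,e^{-C\tau^{4/3}}.
\end{equation}

For $\mathbf z=(z_1,\ldots,z_n)$, with $z_0=0$, let $\Theta(\mathbf z)$ be the event that $\omega$ is good and $|Z(j\tau)-z_j|\le\tau^2$ for all $j$. Suppose that $z_j=\xi(j\tau)$ for some $\xi\in\calC$. The cells are independent, so we can apply (\ref{cell}) to them in succession, with $z=z_j-z_{j-1}$ and $\eta=Z((j-1)\tau)-z_{j-1}$. As $n\tau^{4/3}\le rT$, we get
$$
Q_i(\Theta(\mathbf z))\ge e^{-CrT}(2\tau^2)^np(\mathbf z),
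$$
where $p$ is the joint density of $(\xi_i(j\tau))_{j=1}^n$. On $\Theta(\mathbf z)$ we have $\|Z-\xi\|_\infty\le\tau^2+\tau^{1/4}+\tau^{1/3}\le3r^2$. Hence $\tilde f(\xi)\,Q_i(\Theta(\mathbf z))\le\bE_{Q_i}[f;\Theta(\mathbf z)]$, and
$$
\bE[\tilde f(\xi_i);\,\xi_i\in\calC]\le e^{CrT}(2\tau^2)^{-n}\int_{\mathbb R^n}\bE_{Q_i}[f;\Theta(\mathbf z)]\,\dd\mathbf z\le e^{CrT}\bE_{Q_i}f .
$$
The last step holds because $\{\mathbf z:\omega\in\Theta(\mathbf z)\}$ is either empty or a cube of side $2\tau^2$.
\end{proof}

The second lemma passes from this coarse comparison to an exact one.

\begin{lemma}
There is a random element $D=\Pi b'+\gamma/T$ of $V$, where $b$ is a trigonometric polynomial with $\|b\|_\infty\le r$ and $|\gamma|\le1$, with the following property. For $i=0,1$, with $D$ independent of $\xi_i$, and for every measurable $F:V\to[0,1]$,
$$
\big[\bE_{Q_i}F(X)\big]^{1-r}\ge e^{-CrT}\,\bE[F(\Pi\,\dd\xi_i+D);\,\xi_i\in\calC].
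$$
\end{lemma}

\begin{proof}
Let $V_2$ be the space of real trigonometric polynomials with frequencies in $[-2,2]$, whose dimension is at most $5T$. Let $\calB=\{b\in V_2:\|b\|_\infty\le r\}$. By Bernstein's inequality, $\|b'\|_\infty\le4\pi\|b\|_\infty$ on $V_2$.

For $(b,\gamma)\in\calB\times[-2,2]$, we perturb $\omega$ as follows. We add the constant $\gamma\sqrt M/T$ to the thermal current $\sigma\,\dd\beta/\dd t$. If there is no reserve, we also add $\sqrt M\,b'$ to that current. If there is a reserve, we instead move each of its arrivals from $t_k$ to $t_k-\alpha b(t_k)$, where $\alpha=\sqrt M/\bar R\le C/\sqrt M$. Let $X^{b,\gamma}$ be the value of $X$ after the perturbation.

\smallskip\noindent{\it Step 1: the cost of the perturbation.}
Let $\Lambda$ be the density of the perturbed law with respect to $Q_i$, and let $q=1/r$. Adding a function $v$ to the thermal current contributes $q(q-1)\|v\|_2^2/(2\sigma^2)$ to $\ln\bE_{Q_i}\Lambda^q$. This is $O(1/T)$ for the constant. For $\sqrt M\,b'$, which is orthogonal to the constant, it is at most $CT$, since then $\sigma^2\ge M/2$. The warp is a diffeomorphism of the circle. It multiplies the intensity of the reserve by a function $\chi(t)$ with $|\chi-1|\le C\alpha r$, so it contributes at most
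$$
CM\int[\chi^q-1-q(\chi-1)]\,\dd t\le CMq^2\alpha^2r^2T\le CT .
$$
Thus $\bE_{Q_i}\Lambda^q\le e^{CT}$. By H\"older's inequality and $0\le F\le1$,
\begin{equation}\label{holder}
\bE_{Q_i}F(X^{b,\gamma})=\bE_{Q_i}[\Lambda F(X)]\le e^{CrT}\big[\bE_{Q_i}F(X)\big]^{1-r}.
\end{equation}

\smallskip\noindent{\it Step 2: the effect of the perturbation.}
Let $\kappa$ be the periodization of a fixed even Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\Pi(\kappa*v)=\Pi v$. Fix a good $\omega$. We have
\begin{equation}\label{effect}
X^{b,\gamma}=X+\Pi\Psi(b)'+\gamma/T,
\end{equation}
where $\Psi:\calB\to V_2$ is the identity if there is no reserve, and otherwise
$$
\Psi(b)(t)=b(t)-(\kappa*b)(t)+\frac1{\sqrt M}\int R(\dd t')\int_0^{\alpha b(t')}\kappa(t-t'+v)\,\dd v .
$$
Indeed, $\Pi$ annihilates $b-\kappa*b$, and the $t$-derivative of the last term is $\kappa*(R^b-R)/\sqrt M$, where $R^b$ is the warped reserve. Clearly $\Psi(0)=0$. The derivative of $\Psi-\mathrm{id}$ at $b$, in a direction $\nu\in V_2$, is the function
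$$
t\mapsto\frac1{\bar R}\int\nu(t')\,\kappa(t-t'+\alpha b(t'))\,R(\dd t')-\int\nu(t')\,\kappa(t-t')\,\dd t'.
$$
Compare the two integrals cell by cell. The measure $R/\bar R$ gives each cell a mass within $\tau^2$ of $\tau$. The values of the two integrands at any two points of a cell differ by at most $C(\tau+\alpha)\|\nu\|_\infty$ times the local maximum of $|\kappa|+|\kappa'|$. As $\kappa$ and $\kappa'$ decay rapidly, the sum over the cells is at most $C(\tau+\alpha)\|\nu\|_\infty\le r\|\nu\|_\infty$.

Hence $\Psi-\mathrm{id}$ is $r$-Lipschitz on $\calB$ in the supremum norm. In particular, $\Psi$ is injective. Its image contains $(1-r)\calB$, since for $b_0$ in that set, $b\mapsto b_0-[\Psi(b)-b]$ is a contraction of $\calB$ into itself. All eigenvalues of the derivative of $\Psi$ have modulus at most $1+r$. By a change of variables, for any measurable $\Phi\ge0$,
\begin{equation}\label{jac}
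\int_{\calB}\Phi(\Psi(b))\,\dd b\ge(1+r)^{-5T}\int_{(1-r)\calB}\Phi(b)\,\dd b .
\end{equation}

\smallskip\noindent{\it Step 3: absorbing the discrepancy.}
Let $\xi\in\calC$ be such that $\eta=Z-\xi$ satisfies $\|\eta\|_\infty\le3r^2$. Put $\gamma_*=\eta(T)$, and let $b_*$ be the convolution of $\kappa$ with the periodic function $\eta(t)-\gamma_*t/T$. Then
$$
X=\Pi\,\dd\xi+\Pi b_*'+\gamma_*/T,\qquad b_*\in V_2,\quad\|b_*\|_\infty\le Cr^2,\quad|\gamma_*|\le1,
$$
where $\Pi\,\dd\xi$ is defined through integration by parts. For an absolute constant $C_1$, we have $b_*+(1-r)\calB\supset(1-C_1r)\calB$. Also, $\gamma_*+[-2,2]\supset[-1,1]$.

Define $D=\Pi b'+\gamma/T$, with $(b,\gamma)$ uniform on $(1-C_1r)\calB\times[-1,1]$. Let $f(\omega)$ be the average of $F(X^{b,\gamma})$ over $\calB\times[-2,2]$. By (\ref{effect}), (\ref{jac}) and the two inclusions,
$$
f(\omega)\ge\frac12\left(\frac{1-C_1r}{1+r}\right)^{5T}\bE F(\Pi\,\dd\xi+D)\ge e^{-CrT}\,\bE F(\Pi\,\dd\xi+D),
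$$
the expectation being over $D$. Lemma 1 now bounds $\bE_{Q_i}f$ from below, and (\ref{holder}) bounds it from above. The two bounds together give the assertion.
\end{proof}

\begin{proof}[Proof of Theorem 1(a)]
The Gaussian counterpart of $U$ is $U_i=H\Pi\,\dd\xi_i+N$, with $N$ independent of $\xi_i$. Its covariance operator on $V$ is
$$
\Sigma_i=(H\,\Pi u_i\Pi\,H+\sigma^2I)/M .
$$
Let $\Sigma=[(1-s)\Sigma_0^{-1}+s\Sigma_1^{-1}]^{-1}$. The bounds on $u_i$ give $c\Sigma_1\le\Sigma_0\le C\Sigma_1$, and hence $c\Sigma_i\le\Sigma\le C\Sigma_i$. Let $\ell_i$ be the logarithm of the density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,\Sigma_i)$. Its mean under $\mathcal N(0,\Sigma)$ is
\begin{equation}\label{szego}
K_i=\tfrac12\,\mathrm{tr}\,[\Sigma_i^{-1}\Sigma-I-\ln\Sigma+\ln\Sigma_i]=T\Delta_i+o(T).
\end{equation}
The last equality is a limit theorem of the Kac--Murdock--Szeg\H{o} type \cite{KMS}, and we recall the argument. In the Fourier basis, $H$ is diagonal and $\Pi u_i\Pi$ is Toeplitz. For any product of these matrices, the trace divided by $T$ tends to the integral, over $x$ and $f$, of the corresponding product of $H(f)$, $u_0(x)$ and $u_1(x)$. When the $u_i$ are trigonometric polynomials, the matrices are banded and this is the convergence of a Riemann sum. The general case follows from $\|\Pi u\Pi\|\le\|u\|_\infty$. Finally, the spectra of $\Sigma_i$ and $\Sigma$ stay in a compact subset of $(0,\infty)$ as $T\to\infty$, so the inverses and logarithms can be approximated uniformly by polynomials.

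We now couple the two hypotheses. Under a law $\tilde Q$, draw $\tilde U\sim\mathcal N(0,\Sigma)$, and then draw $\xi_0$ and $\xi_1$ independently, each from its conditional law given $U_i=\tilde U$. The pair $(\xi_i,\tilde U)$ then has density $e^{\ell_i(\tilde U)}$ with respect to the original law of $(\xi_i,U_i)$. Let $\Omega$ be the event that, for both $i$,
\begin{equation}\label{omega}
\xi_i\in\calC,\qquad|\langle a_i,\Pi\,\dd\xi_i\rangle|\le T^{2/3},\qquad\ell_i(\tilde U)\le K_i+C\sqrt r\,T .
\end{equation}
We claim that $\tilde Q(\Omega)\ge e^{-rT}$.

Under $\tilde Q$, the pair $(\xi_0,\xi_1)$ is centered Gaussian. Condition on $\tilde U$ and use $\Sigma\le C\Sigma_i$. This shows that the variance of any linear functional of $\xi_i$ is at most $C$ times its original variance. The covariance of the pair is therefore dominated by that of two independent Brownian motions with variance $C$ per unit time. By Anderson's inequality \cite{Anderson}, increasing the covariance of a centered Gaussian law cannot increase the probability of a symmetric convex set. We may thus check the first two conditions in (\ref{omega}) for these Brownian motions.

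Each of them lies in $\calC$ with probability at least $(1-2e^{-c\tau^{-1/3}})^{T/\tau}\ge e^{-rT/3}$. Given this event, its pieces on different cells remain independent and symmetric, and each piece is conditioned on an event of probability at least $\frac12$. The conditional variance of the linear functional in (\ref{omega}) is therefore at most $CT$, and the second condition holds with conditional probability tending to 1.

As for the third condition, $\ell_i(\tilde U)-K_i$ is a linear combination of at most $3T$ independent centered chi-square variables, with coefficients bounded by $C$. By the Chernoff bound with parameter $\sqrt r$, this condition fails with probability at most $e^{-2rT}$, provided that its constant is large enough. Hence $\tilde Q(\Omega)\ge(1-o(1))e^{-2rT/3}-2e^{-2rT}$, which proves the claim.

Consider any detector. Let $\pi_0(U)$ be the probability that it decides $\calH_1$, and let $\pi_1=1-\pi_0$. Take $D$ independent of everything else. Since $\pi_0+\pi_1=1$, there is an $i$ for which
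$$
\bE_{\tilde Q}[\pi_i(\tilde U+HD);\,\Omega]\ge\tfrac12e^{-rT}.
$$
For this $i$, and for $v\in V$, define
$$
F(v)=\bE[\pi_i(Hv+N)]\cdot1\{|\langle a_i,v\rangle|\le2T^{2/3}\}.
$$
The $t$-derivative of $a_i(t/T)$ has $L^2$ norm $O(T^{-1/2})$, so an integration by parts gives $|\langle a_i,D\rangle|=O(1)$. Changing the measure back from $\tilde Q$, and using (\ref{omega}), we obtain
$$
\bE[F(\Pi\,\dd\xi_i+D);\,\xi_i\in\calC]\ge\bE_{\tilde Q}[e^{-\ell_i(\tilde U)}\pi_i(\tilde U+HD);\,\Omega]\ge e^{-K_i-C\sqrt r\,T}.
$$
By Lemma 2, (\ref{szego}) and $\Delta_i\le C$, it follows that $\bE_{Q_i}F(X)\ge e^{-T(\Delta_i+C\sqrt r)}$.

It remains to undo the tilt. Write $\int a_i\dd Z=\langle a_i,X\rangle+\int(a_i-\Pi a_i)\dd Z$. Since $\|a_i-\Pi a_i\|_\infty\to0$, (\ref{mgf}) shows that the last integral exceeds $rT/\sqrt M$ with a $Q_i$-probability that decays faster than any exponential in $T$. By (\ref{tilt}), the error probability under $\calH_i$ is therefore at least $e^{-T(E_i+\Delta_i+C\sqrt r)}$. Choosing $r$ so that $C\sqrt r\le\epsilon$ completes the proof. None of the requirements on $M$ involved $H$.
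\end{proof}

\begin{proof}[Proof of Corollary 1]
Let $M_0$ be as in Theorem 1(a), with $\epsilon=1$. If $M\ge M_0$, the assertion follows from $\Delta_i\le C$. Suppose that $M<M_0$. Under $P_0$, the log-likelihood ratio $\ln(\dd P_0/\dd P_1)$ of the arrival processes has mean at most $CMT$ and variance $O(T)$. Hence $\PFA\le\frac12$ implies $\PMD\ge e^{-CM_0T}$ for large $T$. Since $E_0,E_1\ge0$, the assertion follows in this case too.
\end{proof}

\subsection{The Direct Part}

We first specify the filters in (\ref{stat}). Given an integer $L$, choose a smooth function $\hat p\ge0$, supported in $(0,1/L)$, with $\sum_k\hat p^2(f+k/(L+1))=L+1$. Its inverse Fourier transform $p$ is a Schwartz function whose translates by multiples of $L+1$ are orthonormal. Consider the functions $\sqrt2\,p(t)e^{2\pi\mathrm{i}lt/L}$, $0\le l<L$. Take their real and imaginary parts, translate them by multiples of $L+1$, and periodize. (If necessary, dilate $p$ by $1+O(1/T)$ so that the spacing divides $T$.) The result is an orthonormal system in $V$, whose members have spectra in the sub-bands $\pm(l/L,(l+1)/L)$.

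Fix $\delta>0$, and keep only the sub-bands on which $H\ge\delta$. Denote the retained functions by $v_j$; there are at most $2T$ of them. Let $Tx_j$ and $f_j$ be the center time and center frequency of $v_j$, and let
$$
z_j=H(f_j)\langle H^{-1}v_j,y\rangle .
$$
Write $S_{ij}=S_i(x_j,f_j)$ and $S_{*j}=S(x_j,f_j)$, and define
$$
q_j(z)=\frac12\left(\frac1{S_{0j}}-\frac1{S_{1j}}\right)\big(M\min\{z^2,A\}-S_{*j}\big).
$$
With $\bar z_j=z_j/\sqrt M$, the detector decides $\calH_1$ if $\langle w,y\rangle-\int wm\,\dd t+\sum_jq_j(\bar z_j)\ge0$. This is a threshold test on $\Gamma$. The clipping protects the test against a single avalanche of size of order $\sqrt T$, which for geometric gains is not exponentially rare.

\begin{proof}[Proof of Theorem 1(b)]
By the Chernoff bound and (\ref{tilt}), the error probability under $\calH_i$ is at most
\begin{equation}\label{chern}
e^{-TE_i}\,\bE_{Q_i}\exp\Big\{s_i\varrho+s_i\sum_jq_j(\bar z_j)\Big\}.
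\end{equation}
We compare $\{\bar z_j\}$ with independent variables $\hat z_j\sim\mathcal N(0,S_{ij}/M)$. The parameters are chosen in the order $\delta$, $A$, a H\"older exponent, $L$, and finally $M_0$.

\smallskip\noindent{\it Step 1: the Gaussian computation.}
By (\ref{spectra}), $s_i(1/S_0-1/S_1)=1/S_i-1/S$. For $A=\infty$, a Gaussian integral then gives
$$
\ln\bE e^{s_iq_j(\hat z_j)}=-\phi(S_{*j}/S_{ij}).
$$
On the retained sub-bands, $S_{ij}/M$ and $S_{*j}/M$ lie in $[c\delta^2,C]$. The identity therefore holds up to an error $\epsilon$ for some finite $A$, uniformly in $j$ and in the other parameters. The $q_j$ are then bounded and Lipschitz, with constants that do not depend on $L$ or $M$. So we can also fix $\lambda>1$, close to 1, such that
\begin{equation}\label{single}
\frac1\lambda\ln\bE e^{\lambda s_iq_j(\hat z_j)}\le-\phi(S_{*j}/S_{ij})+2\epsilon .
\end{equation}

The integrand of (\ref{second}) is at most $C$, vanishes where $H=0$, and is uniformly Lipschitz in $H$ on $[\delta,1]$. For large $L$, the discarded sub-bands lie in $\{H<2\delta\}$, and the measure of $\{0<H<2\delta\}$ tends to zero with $\delta$. Each retained sub-band has $2/(L+1)$ functions per unit time. Hence, for small $\delta$ and then large $L$,
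\begin{equation}\label{riemann}
\sum_j\phi(S_{*j}/S_{ij})\ge T(\Delta_i-\epsilon)-o(T).
\end{equation}

\smallskip\noindent{\it Step 2: the coupling.}
We show that for any given $\theta>0$, if $L$ and then $M$ are large enough, there is a coupling under $Q_i$ with
\begin{equation}\label{couple}
\bE\exp\Big\{\theta\sum_j|\bar z_j-\hat z_j|\Big\}\le e^{\epsilon T}
\end{equation}
for large $T$. We have
$$
\bar z_j=H(f_j)\Big[\int v_j\,\dd Z+\langle H^{-1}v_j,N\rangle+\langle v_j,m\rangle/\sqrt M\Big].
$$
The last term is $O(1/T)$, uniformly in $j$, because $v_j$ is localized and has zero mean. We drop it and make two replacements. Since $\theta$ is arbitrary, the Cauchy--Schwarz inequality lets us treat them separately.

First we replace $Z$ by $\xi_i$. Cut each unit interval into cells of a small length $\tau$. Couple the increments of the two processes over each cell by their quantiles, and fill in the paths from their conditional laws, independently over the cells. Let $\eta_k$ be the largest deviation of $Z-\xi_i$, on the $k$-th unit interval, from its value at the start of that interval. The $\eta_k$ are independent. By the CLT and (\ref{osc}), they tend to zero in probability, uniformly, as $M\to\infty$ and then $\tau\to0$. By (\ref{mgf}) and Doob's inequality, their exponential moments of any fixed order remain bounded. These moments therefore tend to 1. An integration by parts on each unit interval gives
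$$
\sum_j\Big|\int v_j\,\dd(Z-\xi_i)\Big|\le C_L\sum_k\eta_k,
$$
where $C_L$ depends only on $L$ and $p$. This replacement thus satisfies a bound of the form (\ref{couple}).

The resulting vector is centered Gaussian, with covariance matrix
$$
H(f_j)H(f_k)\Big[\langle v_j,\rho_iv_k\rangle+\frac{\sigma^2}M\langle v_j,(H^{-2}-1)v_k\rangle\Big].
$$
The matrix $\langle v_j,\rho_iv_k\rangle$ differs from $\mathrm{diag}\,\rho_i(x_j)$ by $O(1/T)$ in operator norm, as one sees from the row sums. The matrix $\langle v_j,H^{-2}v_k\rangle$ differs from $\mathrm{diag}\,H^{-2}(f_j)$ by at most the largest oscillation of $H^{-2}$ over a retained sub-band. Recall that $\sigma^2\le M$. For any $\eta>0$, the covariance is therefore within $\eta$ of $\mathrm{diag}(S_{ij}/M)$ in operator norm, once $L$ and $T$ are large.

For the second replacement, realize this Gaussian vector and $\{\hat z_j\}$ by applying the square roots of their covariance matrices to the same standard normal vector. The square roots differ by at most $\sqrt\eta$ in norm, so the difference of the two vectors has covariance at most $\eta I$. By Jensen's inequality, the exponential moment of its $\ell^1$ norm is at most $(\bE e^{\theta\sqrt\eta|z|})^{2T}$, where $z\sim\mathcal N(0,1)$. Taking $\eta$ small proves (\ref{couple}).

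\smallskip\noindent{\it Step 3: conclusion.}
In (\ref{chern}), write $q_j(\bar z_j)=q_j(\hat z_j)+[q_j(\bar z_j)-q_j(\hat z_j)]$. Apply H\"older's inequality, with exponent $\lambda$ for the factor $\exp\{s_i\sum_jq_j(\hat z_j)\}$. This factor is bounded by (\ref{single}) and (\ref{riemann}). The others are bounded by (\ref{negl}) and (\ref{couple}), with a value of $\theta$ determined by $\lambda$ and the Lipschitz constant of the $q_j$. The expectation in (\ref{chern}) is thus at most $e^{-T(\Delta_i-7\epsilon)}$ for large $T$. Replacing $\epsilon$ by $\epsilon/7$ completes the proof.
\end{proof}

\section{Time Delay Estimation}

We return to a general $W$. Let the rate be $\lambda(t/T-\theta)$, where $\theta$ is the delay as a fraction of $T$. Suppose that the profile $\lambda$ is periodic, non-constant and continuously differentiable, with $\mu\le\lambda\le B\mu$. Let $\bar g=\bE g$ and $\overline{g^2}=\bE g^2$.

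Among the estimators that maximize a correlation, the best waveform in the small-error analysis of \cite{Merhav20} is $\ln(1+\overline{g^2}\lambda/\sigma^2)$. In the present notation, its mean square error in that analysis is $1/(TI)$, where
$$
I=\int_0^1\frac{\bar g^2\,\lambda'(x)^2}{\sigma^2+\overline{g^2}\lambda(x)}\,\dd x .
$$
The same constant limits every estimator, in the following sense.

\begin{corollary}
For any estimator $\hat\theta$ based on $y$, any $\theta_0$, and any small $\delta>0$,
$$
\limsup_{T\to\infty}\Big[-\frac1T\ln\max_{\theta=\theta_0\pm\delta}P_\theta\{|\hat\theta-\theta|\ge\delta\}\Big]\le[1+\eta(\delta)]\frac{\delta^2I}2+CW .
$$
Here $\eta(\delta)\to0$ as $\delta\to0$, and the function $\eta$ depends only on $\lambda/\mu$, $B$ and the gain distribution.
\end{corollary}

\begin{proof}
By rotating the circle, we may take $\theta_0=0$. Let $\lambda_0=\lambda(\cdot+\delta)$ and $\lambda_1=\lambda(\cdot-\delta)$, and decide $\calH_1$ when $\hat\theta\ge0$. An error of either kind implies $|\hat\theta-\theta|\ge\delta$. By Corollary 1 with $s=\frac12$, the left side of the assertion is at most $\max_iE_i+CW$.

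Applying the mean value theorem to (\ref{saddle}) shows first that $w=O(\delta)$, and then that
$$
w=[1+O(\delta)]\frac{\bar g(\lambda_1-\lambda_0)}{\sigma^2+\overline{g^2}\lambda},
$$
uniformly in $\mu$ and $\sigma$. Since $a\psi_i'(a)-\psi_i(a)=\int_0^av\psi_i''(v)\dd v$ and $|a_i|=|w|/2$,
$$
E_i=\frac{1+O(\delta)}8\int_0^1\frac{\bar g^2(\lambda_1-\lambda_0)^2}{\sigma^2+\overline{g^2}\lambda}\,\dd x .
$$
Finally, $(\lambda_0-\lambda_1)/(2\delta)\to\lambda'$ uniformly as $\delta\to0$, which gives the assertion.
\end{proof}

When $\delta$ is small and $\delta^2I\gg W$, the bound is, to leading order, the tail exponent of a Gaussian error of variance $1/(TI)$. In this range no estimator, including the maximum likelihood estimator, has worst-case tails lighter than those that the small-error analysis predicts for the logarithmic correlator. Corollary 2 concerns tails only. The corresponding statement for the mean square error involves errors of order $T^{-1/2}$, and it is not proved here.

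\end{document}
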